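\documentclass{article}
\usepackage[letterpaper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{conjecture}{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\DeclareMathOperator{\Opt}{Opt}
\DeclareMathOperator{\wt}{wt}

\begin{document}
\title{Context-Free Codes Do Not Always Attain the Graph Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A zero-error code can be viewed as a formal language, and regular languages come arbitrarily close to the Shannon capacity of any graph. We ask what kind of language is needed to reach it exactly. For finite automata, classical or quantum, we show that the capacity of a disjoint union is attained if and only if it is attained on both parts and equals the sum of their capacities. We then give a graph on 126 vertices whose capacity is attained with one stack, while the best automaton with $d$ states misses it by an amount of order $1/\log^2 d$. Our main result is a graph on 7294 vertices whose capacity is attained with two stacks but by no context-free language, ambiguous or not. The obstruction is the winding of a planar random walk. On the other hand, every graph has an optimal code recognizable in space $O(\log\log n)$, and some graphs need this much.
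\end{abstract}

\section{Introduction}
Let the vertices of a finite, nonempty graph $G$ be the input letters of a channel, with an edge between letters that can be confused. The channel carries $\alpha(G^{\boxtimes n})$ messages in $n$ uses without error, where $\alpha$ is the independence number and $\boxtimes$ is the strong product. Its Shannon capacity \cite{Shannon} is
\begin{equation}
\Theta(G)=\sup_n \alpha(G^{\boxtimes n})^{1/n}=\lim_{n\to\infty}\alpha(G^{\boxtimes n})^{1/n}.
\end{equation}

For the 5-cycle the supremum is reached at $n=2$ \cite{Lovasz}, but for many graphs no block length reaches it \cite{GW,LS}. One example is $C_5\sqcup K_1$, since no positive power of its capacity $1+\sqrt5$ is an integer. Charpenay and Le Treust \cite{CLT}, developing an idea of Shannon, showed that a small finite automaton nevertheless attains this capacity exactly. The strongest results on block codes that we know of are due to Chen, Chen, Liang, Mao and Zuoning \cite{Chen}. They classify the possible sets of attaining lengths, and for every $d$ they construct graphs with $\alpha(G^{\boxtimes n})\asymp\Theta(G)^n/n^{d/2}$. Some of their capacities are non-integer rationals. These are out of reach of finite automata for an arithmetic reason: the growth rate of a regular language is an algebraic integer.

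Meiburg \cite{Meiburg} attached a capacity $\Theta_{\mathsf C}(G)$ to every class $\mathsf C$ of languages, by allowing only codes from $\mathsf C$. He observed that block codes (\textsf{BLOCK}), regular languages (\textsf{REG}), the languages of nondeterministic quantum automata (\textsf{NQL}) and arbitrary languages (\textsf{ALL}) all give $\Theta(G)$. But each $\Theta_{\mathsf C}$ is a supremum. \emph{How far up the Chomsky hierarchy must one go before it is always a maximum?}

In this paper we answer this question. Write $\Opt(\mathsf C)$ for the set of graphs whose capacity is attained by a code in $\mathsf C$, and \textsf{CFL}, \textsf{CSL} for the context-free and context-sensitive languages. Then
\begin{equation}\label{eq:chain}
\Opt(\mathsf{BLOCK})\subsetneq\Opt(\mathsf{REG})=\Opt(\mathsf{NQL})\subsetneq\Opt(\mathsf{CFL})\subsetneq\Opt(\mathsf{CSL})=\{\text{all graphs}\}.
\end{equation}
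The first separation is the example above, and the two equalities have short proofs. The work lies in the other two separations.

For finite automata, we show that an optimal code for $G\sqcup H$ forces $\Theta(G\sqcup H)=\Theta(G)+\Theta(H)$ (Theorem~\ref{thm:union}). So \emph{every} counterexample to Shannon's additivity conjecture, including those of Alon \cite{Alon}, lies outside $\Opt(\mathsf{REG})$, whether or not its capacity is known. We then study a family of graphs whose capacity is attained with $m$ stacks. On these we determine the loss of the best $d$-state automaton up to a constant factor (Theorem~\ref{thm:states}), and prove that an optimal context-free code exists exactly when $m=1$ (Theorems~\ref{thm:stackcode} and~\ref{thm:main}).

\section{Optimal Languages}
Two words of equal length over $V(G)$ are \emph{confusable} if their letters are equal or adjacent in every position. We write $L(n)$ for the set of words of length $n$ in a language $L$.

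\begin{definition}[Optimal codes]
A \emph{code} for $G$ is a language $L\subseteq V(G)^*$ containing no two distinct confusable words. Its \emph{growth rate} is $\lambda(L)=\limsup_n|L(n)|^{1/n}$. It is \emph{optimal} if $\lambda(L)=\Theta(G)$.
\end{definition}

Codes are the distinguishable graph languages of \cite{Meiburg}. Always $|L(n)|\le\alpha(G^{\boxtimes n})\le\Theta(G)^n$. An optimal code can be made by letting the block length grow, and if it grows slowly then very little memory is needed.

\begin{theorem}\label{thm:space}
Every graph has an optimal code recognized by a deterministic Turing machine with two-way read-only input and $O(\log\log n)$ work space. In particular, it has an optimal context-sensitive code.
\end{theorem}
\begin{proof}
If $G$ has one vertex, take $V(G)^*$. Otherwise name two of the vertices $0$ and $1$. Let $C_k$ be the lexicographically first maximum independent set of $G^{\boxtimes k}$. Exhaustive search finds it in space $c^k$, for some integer constant $c\ge2$. For $i\ge1$, let $h_i$ be the binary expansion of $i$ and $j_i$ its length. Let $k_i$ be the largest $k\ge1$ with $c^k\le\log_2j_i$, or $1$ if there is none. Put
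\[
L=\{h_1w_1h_2w_2\cdots h_tw_t:\ t\ge1,\ w_i\in (C_{k_i})^{j_i}\}.
\]
The length of a word determines $t$ and all block boundaries, so $L$ is a code. Stage $i$ has length $j_i(k_i+1)$ and offers $|C_{k_i}|^{j_i}$ choices. Since $k_i\to\infty$ and $|C_k|^{1/(k+1)}\to\Theta(G)$, the code is optimal.

The machine checks the stages in order. In stage $i$ it stores $j_i$, the set $C_{k_i}$, and a few counters with values $O(j_ik_i)$. These suffice to check $w_i$, and to verify bit by bit that the next header is the successor of $h_i$. This takes $O(\log j_i)$ bits, and stage $i$ is reached only if $i\le n+1$.
\end{proof}

\section{Dequantizing}
It is convenient to treat all kinds of finite automata at once. A \emph{weighted automaton} of dimension $d$ consists of a row vector $\iota$, a column vector $\tau$, and a complex $d\times d$ matrix $A_x$ for each letter $x$. It recognizes the language $\{w:\iota A_w\tau\ne0\}$, where $A_w$ is the product of the matrices along $w$.

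A deterministic or nondeterministic automaton with $d$ states is the case of 0-1 entries. By a quantum automaton we mean a one-way Kondacs--Watrous automaton \cite{KW}, whose language consists of the words accepted with nonzero probability. These languages form the class \textsf{NQL}, which strictly contains \textsf{REG} \cite{YS}. A quantum automaton with $d$ basis states gives a weighted automaton of dimension $d^2+1$, because each letter acts linearly on the unnormalized density matrix together with the acceptance probability accumulated so far.

The extra languages do not help to attain the capacity. To see this we borrow a device of Bell and Smertnig \cite{BS}, who use the irreducible components of a closure of the reachable vectors as a finite set of states.

\begin{lemma}\label{lem:dequant}
A code recognized by a weighted automaton is contained in a regular code. Hence $\Opt(\mathsf{NQL})=\Opt(\mathsf{REG})$.
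\end{lemma}
\begin{proof}
Read a confusable pair $(u,v)$ as one word whose letters are pairs $(x,y)$ of equal or adjacent vertices. Let $Z_0,Z_1\subseteq\mathbb C^{2d}$ be the Zariski closures of the sets of points $(\iota A_u,\iota A_v)$, over confusable pairs with $u=v$ and with $u\ne v$ respectively. The map $(s,s')\mapsto(sA_x,s'A_y)$ sends $Z_1$ into $Z_1$. It sends $Z_0$ into $Z_0$ if $x=y$, and into $Z_1$ otherwise. It therefore sends each irreducible component into some component of the target, and we choose one. This defines a deterministic automaton whose states are the components of $Z_0$ and those of $Z_1$. Start it in a component of $Z_0$ containing $(\iota,\iota)$. A confusable pair with $u\neq v$ then leads to a component of $Z_1$ containing $(\iota A_u,\iota A_v)$.

Since we began with a code, $(s\tau)(s'\tau)$ vanishes on $Z_1$. So on each component of $Z_1$ one of the two factors vanishes identically. Call the component \emph{left} if $s\tau$ does, and \emph{right} otherwise. Delete $u$ from $V(G)^*$ whenever some $(u,v)$ leads to a left state, and delete $v$ whenever some $(u,v)$ leads to a right state. The deleted set is a union of two projections of regular languages, so it is regular. It misses the original code, and it meets every pair of distinct confusable words. Its complement is the required code.
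\end{proof}

\section{Finite Memory}
A \emph{factor} of a language is a contiguous subword of one of its words. Our lower bounds for automata all come from the following property.

\begin{lemma}\label{lem:factors}
If a code $L$ is recognized by a weighted automaton of dimension $d$, then its set of factors is a union of at most $d^2$ codes of the form $\{w:uwv\in L\}$.
\end{lemma}
\begin{proof}
Choose at most $d$ words $u_i$ such that the vectors $\iota A_{u_i}$ span all the $\iota A_u$, and at most $d$ words $v_j$ such that the $A_{v_j}\tau$ span all the $A_v\tau$. If $\iota A_uA_wA_v\tau\ne0$, then by bilinearity $u_iwv_j\in L$ for some $i,j$.
\end{proof}

\subsection{Patterns}
Suppose that a graph $W$ is a disjoint union of several \emph{parts}. The \emph{pattern} of a word lists the parts in which its letters lie. Words with different patterns are never confusable. For a pattern $\sigma$, let $\alpha(\sigma)$ be the independence number of the strong product of the listed parts.

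\begin{definition}[Weightings]
A \emph{weighting} of $W$ gives each part a positive weight so that $\alpha(\sigma)\le\wt(\sigma)$ for every pattern, where $\wt(\sigma)$ is the product of the weights along $\sigma$. Let $T$ be the sum of the weights of the parts. The \emph{random pattern} $\Pi_n$ has $n$ independent entries, each part being drawn with probability equal to its weight divided by $T$.
\end{definition}

Thus $\wt(\sigma)=T^n\Pr[\Pi_n=\sigma]$ for patterns of length $n$. Summing over patterns gives $\alpha(W^{\boxtimes n})\le T^n$. An automaton that grows as fast as $T^n$ cannot neglect any pattern, however rare:

\begin{lemma}\label{lem:bad}
Fix a weighting of $W$ and a code $L$ recognized by a weighted automaton of dimension $d$. Let $\nu(\sigma)$ be the number of factors of $L$ with pattern $\sigma$, divided by $\wt(\sigma)$. Call $\sigma$ \emph{bad} if $\nu(\sigma)\le1/(2d^2)$. If $\Pi_k$ is bad with probability at least $\beta$, then
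\[
\lambda(L)\le T\,(1-\beta/2)^{1/k}.
\]
\end{lemma}
\begin{proof}
A factor of a factor is a factor, so $\nu(\sigma\sigma')\le\nu(\sigma)\nu(\sigma')$. By Lemma~\ref{lem:factors},
\begin{equation}\label{eq:nu}
\nu(\sigma)\le d^2\alpha(\sigma)/\wt(\sigma)\le d^2 .
\end{equation}
Cut a pattern $\sigma$ of length $n$ into $\lfloor n/k\rfloor$ blocks of length $k$ and a remainder. If $s$ of the blocks are bad, the rest of $\sigma$ consists of at most $s+1$ intervals. Hence $\nu(\sigma)\le(2d^2)^{-s}(d^2)^{s+1}=d^22^{-s}$. The blocks of $\Pi_n$ are independent, so
\[
|L(n)|\le T^n\,\mathbb E\,\nu(\Pi_n)\le d^2T^n(1-\beta/2)^{\lfloor n/k\rfloor}.\qedhere
\]
\end{proof}

\subsection{Disjoint Unions}
To apply this we need a weighting with $T=\Theta(W)$. Zuiddam's duality theorem \cite{Zuiddam} supplies one: for every graph $W$ there is a real graph parameter $F$ that is additive under $\sqcup$, multiplicative under $\boxtimes$, at least $\alpha$ on all graphs, and satisfies $F(W)=\Theta(W)$. Any such parameter is at least $\Theta$ on all graphs.

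\begin{theorem}\label{thm:union}
The graph $G\sqcup H$ has an optimal regular code if and only if both $G$ and $H$ have one and
\[
\Theta(G\sqcup H)=\Theta(G)+\Theta(H).
\]
The same holds with \textsf{NQL} codes in place of regular codes.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:dequant} it is enough to treat regular codes. Let $L$ be an optimal code for $G\sqcup H$, recognized with $d$ states. Take $F$ as above for $W=G\sqcup H$. The weights $F(G)$ and $F(H)$ form a weighting with $T=\lambda(L)$. Every pattern has positive probability, so by Lemma~\ref{lem:bad} no nonempty pattern is bad. In particular, for every $k\ge1$, more than $F(G)^k/(2d^2)$ factors of $L$ lie in $V(G)^k$. By Lemma~\ref{lem:factors}, one of finitely many regular codes $\{w\in V(G)^*:uwv\in L\}$ has growth rate at least $F(G)$. As $F(G)\ge\Theta(G)$, this code is optimal and $\Theta(G)=F(G)$. The same holds for $H$, and so $\Theta(G\sqcup H)=F(G)+F(H)=\Theta(G)+\Theta(H)$.

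For the converse we run two automata side by side, as in \cite[Theorem 8]{Meiburg}. Let $L_G,L_H$ be optimal regular codes, and let $L$ consist of all interleavings of a word of $L_G$ with a word of $L_H$. This is a regular code. The number of factors of $L_G$ of length $k$ is submultiplicative in $k$, so by Fekete's lemma it is at least $\Theta(G)^k$, and likewise for $H$. Every interleaving of two such factors is a factor of $L$. So $L$ has at least $(\Theta(G)+\Theta(H))^n$ factors of length $n$. One of the regular codes in Lemma~\ref{lem:factors} then has growth rate at least $\Theta(G)+\Theta(H)$, and is optimal.
\end{proof}

\section{Stacks}
Alon's counterexamples to additivity \cite{Alon} use the fact that the pairs $(v,v)$ form an independent set in $H\boxtimes\overline H$. A letter sent in $H$ is to be repeated later in $\overline H$, and a stack is a natural place to keep it in the meantime. We now describe graphs on which this scheme is optimal, and on which unmatched letters carry a penalty. From here on, $\|\cdot\|$ is the maximum norm.

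\begin{definition}[Stack graphs]
Let $H_1,\dots,H_m$ be graphs with $N_1,\dots,N_m$ vertices, where $m\ge1$, and let $t_1,\dots,t_m$ be positive integers. Let $W$ have as its parts one copy of each $H_i$ and $t_i$ copies of each $\overline{H_i}$. Put $x_i=\sqrt{t_iN_i}$. Give $H_i$ the weight $x_i$ and the \emph{step} $e_i\in\mathbb Z^m$. Give each copy of $\overline{H_i}$ the weight $x_i/t_i=N_i/x_i$ and the step $-e_i$. Let $S(\sigma)$ be the sum of the steps along a pattern $\sigma$. We call $W$ an \emph{$m$-stack graph} if there is $\rho\in(0,1)$ such that
\begin{equation}\label{eq:penalty}
\alpha(\sigma)\le\wt(\sigma)\,\rho^{\|S(\sigma)\|}\qquad\text{for every pattern }\sigma.
\end{equation}
\end{definition}

These weights then form a weighting with $T=2\sum_ix_i$. The random pattern traces a symmetric random walk on $\mathbb Z^m$, taking each of the steps $\pm e_i$ with probability $x_i/T$.

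\subsection{Examples}
We obtain \eqref{eq:penalty} from rank bounds over several fields. Playing fields against each other goes back to \cite{Alon,AL}, and counting by patterns along a mean-zero walk is also the method of \cite{Chen}. Two classical bounds are needed.

First, a matrix \emph{fits} a graph if its diagonal entries are nonzero and it vanishes on distinct nonadjacent pairs. Over any one field, Kronecker products of fitting matrices fit the strong product, and the rank of a fitting matrix is at least $\alpha$ \cite{Haemers}.

Second, if $K$ is vertex-transitive with $N$ vertices and has a clique of size $c$, then $\alpha(K\boxtimes H)\le(N/c)\,\alpha(H)$ for every $H$. Indeed, an independent set has at most $\alpha(H)$ elements above any clique of $K$, and we can average over the images of the clique under automorphisms.

Appendix~\ref{app} describes vertex-transitive graphs $G_2$ and $G_3$ with these parameters:
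\[
\begin{array}{c|ccc}
 &\text{vertices }N_p&\text{independent set }a_p&\text{clique }c_p\\\hline
G_2&63&7&7\\
G_3&1024&67&12
\end{array}
\]
The graph $G_p$ has a fitting matrix of rank at most $a_p$ over $\mathbb F_p$. Its complement has one of rank at most $c_p$ over $\mathbb F_q$ for every prime $q\ne p$.

\begin{theorem}\label{thm:examples}
The graphs $W_1=G_2\sqcup\overline{G_2}$ and $W_1'=G_3\sqcup6\,\overline{G_3}$ are 1-stack graphs, and $W_2=W_1\sqcup W_1'$ is a 2-stack graph.
\end{theorem}
\begin{proof}
It suffices to treat $W_2$, whose patterns include those of the other two. Let $\sigma$ have $i_p$ entries $G_p$ and $j_p$ entries that are copies of $\overline{G_p}$. Fix $q\in\{2,3,5\}$. Use the clique bound to remove the factors $\overline{G_p}$ with $p=q$ and the factors $G_p$ with $p\ne q$. Then apply the rank bound over $\mathbb F_q$ to what remains. This gives
\begin{equation}\label{eq:xi}
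\alpha(\sigma)\le\prod_{p=2,3}\xi_p^{\,i_p}\,(N_p/\xi_p)^{j_p},
\end{equation}
where $\xi_p=a_p$ if $p=q$ and $\xi_p=N_p/c_p$ otherwise. The three choices of $q$ give
\[
(\xi_2,\xi_3)=(7,\tfrac{256}3),\quad(9,67),\quad(9,\tfrac{256}3).
\]
The logarithm of the right side of \eqref{eq:xi} is affine in $(\log\xi_2,\log\xi_3)$. So \eqref{eq:xi} holds throughout the triangle that these three points span in logarithmic coordinates. The point $(\sqrt{63},\sqrt{6144})$ is in its interior, because
\[
63=7\cdot9\qquad\text{and}\qquad67\cdot\tfrac{256}{3}<6144<\left(\tfrac{256}3\right)^2 .
\]
At this point the right side of \eqref{eq:xi} equals $\wt(\sigma)$. For a fixed $\rho<1$ close enough to $1$, we can multiply either coordinate $\xi_p$ by $\rho^{\pm1}$ and stay in the triangle. Doing so multiplies the right side by $\rho^{\pm(i_p-j_p)}$. The best choice of $p$ and sign gives \eqref{eq:penalty}.
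\end{proof}

\subsection{Capacity}
\begin{theorem}\label{thm:stackcode}
An $m$-stack graph has capacity $T=2\sum_i\sqrt{t_iN_i}$, attained by a deterministic machine with $m$ stacks that makes one move per letter. If $m=1$, it has an optimal deterministic context-free code.
\end{theorem}
\begin{proof}
We already know that $\Theta(W)\le T$. On reading a vertex $v$ of $H_i$, the machine pushes $v$ onto stack $i$. On reading a vertex $v$ of a copy of $\overline{H_i}$, it pops $v$ from stack $i$, and rejects if $v$ is not on top. It accepts if all stacks end empty.

Take two distinct accepted words with the same pattern. The pattern determines which pushes are matched to which pops. So at some matched pair of positions one word reads $(v,v)$ and the other reads $(v',v')$, with $v\ne v'$. These vertices are nonadjacent in $H_i$ or in $\overline{H_i}$, so the accepted language is a code.

Let $L_h$ be the subcode on which all stack heights stay at most $h$, for $h\geq1$. The heights follow a closed walk from the origin in $\{0,\dots,h\}^m$. A matched pair on stack $i$ can be filled in $t_iN_i=x_i^2$ ways. So $|L_h(n)|$ is the diagonal entry at the origin of $(\sum_ix_iP_i)^n$, where $P_i$ is the adjacency matrix of the path on $h+1$ vertices acting on coordinate $i$. The matrix $\sum_ix_iP_i$ is nonnegative and irreducible, and its largest eigenvalue gives
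\begin{equation}\label{eq:cos}
\lambda(L_h)=T\cos\frac{\pi}{h+2}.
\end{equation}
The full code contains every $L_h$, so its growth rate is $T$.
\end{proof}

Thus $W_1$ has 126 vertices and capacity $6\sqrt7$, and $W_2$ has 7294 vertices and capacity $6\sqrt7+64\sqrt6$.

\subsection{Counting States}
Truncating the stacks is, up to a constant factor in the loss, the best that a finite automaton can do. We use the following consequence of the central limit theorem for our random walk.
\begin{itemize}
\item[$(*)$] There is a constant $C$ such that, for every $R\ge1$, the first coordinate has absolute value at least $R$ after $\lceil CR^2\rceil$ steps with probability at least $1/2$.
\end{itemize}

\begin{theorem}\label{thm:states}
Let $W$ be an $m$-stack graph. Let $\Theta_d(W)$ be the supremum of the growth rates of codes recognized with at most $d$ states, in any one of the deterministic, nondeterministic or quantum models. There are constants $c_1,c_2>0$, depending only on $W$, such that for all $d\ge2$,
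\[
\frac{c_1}{\log^2d}\le\Theta(W)-\Theta_d(W)\le\frac{c_2}{\log^2d}.
\]
\end{theorem}
\begin{proof}
The code $L_h$ is recognized by a partial deterministic automaton with $2^{O(h)}$ states, namely the possible stack contents. Each letter acts injectively. So this automaton is reversible, and adding halting states makes it a quantum automaton with $2^{O(h)}$ states \cite[Section 6.1]{Meiburg}. Now \eqref{eq:cos} gives the upper bound.

For the lower bound, let a code $L$ be recognized by a weighted automaton of dimension $d$. Put $R=1+\log(2d^4)/\log(1/\rho)$. By \eqref{eq:nu} and \eqref{eq:penalty}, every pattern with $\|S(\sigma)\|\ge R$ is bad. By $(*)$, Lemma~\ref{lem:bad} applies with $\beta=1/2$ and $k=\lceil CR^2\rceil=O(\log^2d)$. It gives $\lambda(L)\le T(3/4)^{1/k}$. In the quantum model $d$ is replaced by $d^2+1$, which only changes the constant.
\end{proof}

\section{Grammars}
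A second stack is the obvious way to code for $W_2$. It is less obvious that it is needed, since a grammar may be highly ambiguous, may use codes unrelated to the pairs $(v,v)$, and may discard all but a subexponentially small fraction of the patterns.

\begin{theorem}\label{thm:main}
If $W$ is an $m$-stack graph with $m\ge2$, then every context-free code $L$ for $W$ has $\lambda(L)<\Theta(W)$. In particular, $W_2$ has no optimal context-free code.
\end{theorem}

We first show that a grammar which loses a large enough polynomial factor must lose an exponential one. We then show that a planar random walk rarely fails to wind around a point far from its path. Finally, a parse tree either pays the penalty \eqref{eq:penalty} or prevents such winding.

\subsection{Growth}
The first step is a generating function estimate, of the kind used for the entropy of grammars since Kuich \cite{Kuich}.

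\begin{lemma}\label{lem:amplify}
If $L$ is context-free, $\mu\ge1$, and $|L(n)|=o(\mu^n/n^2)$, then $\lambda(L)<\mu$.
\end{lemma}
\begin{proof}
We may assume that $L$ is infinite and omits the empty word. Take a grammar in Chomsky normal form with start symbol $A_0$ and $K$ nonterminals, each used in some derivation of a word. For each nonterminal $A$, fix terminal words with $A_0\Rightarrow^*u_AAv_A$ and $A\Rightarrow^*w_A$. Each $w_A$ is nonempty. Let $c$ bound all the lengths $|u_Av_A|$ and $|w_A|$. Put $z_k=\sup_{n>k}|L(n)|/\mu^n=o(k^{-2})$.

For $k\ge1$, a \emph{long rule} is a rule $A\to\gamma$, where $\gamma$ is a string of terminals and nonterminals with $A\Rightarrow^*\gamma$ and $k<|\gamma|\le2k$. Every word of $L$ can be derived by long rules from a string of length at most $k$. To see this, take a parse tree with more than $k$ leaves, and a deepest node with more than $k$ leaves below it. This node has at most $2k$ leaves below it. Turn it into a leaf, and repeat.

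We count the long rules $A\to\gamma$ in which $A$ is given and $\gamma$ has length $\ell$ and contains $h$ nonterminals. There are at most $(2Kk)^h$ choices for the positions and names of these nonterminals. Fix such a choice. Replacing each nonterminal $A'$ by $w_{A'}$, and surrounding the result by $u_A$ and $v_A$, maps the possible $\gamma$ injectively into $L(n)$ for a single $n$ with $k<n\le\ell-h+c(h+1)$. So there are at most $z_k\,\mu^{\ell-h+c(h+1)}$ of them.

Give each terminal the value $s/\mu$, where $s=2^{1/(2k)}$, and each nonterminal the value $y=1/(4Kk\mu^c)$. The value of a string is the product of the values of its symbols. The right sides of the long rules for $A$ have total value at most
\[
\sum_{\ell=k+1}^{2k}\ \sum_{h\ge0}(2Kk\mu^cy)^h\,\mu^cs^{2k}z_k=4k\mu^cz_k .
\]
Fix $k$ so large that this is at most $y$. By induction on the depth of a derivation, the terminal words derivable from any one nonterminal by long rules have total value at most $y$. There are finitely many strings of length at most $k$, so $\sum_n|L(n)|(s/\mu)^n<\infty$. Therefore $\lambda(L)\le\mu/s<\mu$.
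\end{proof}

With this lemma, the graphs of \cite{Chen} that have $\alpha(G^{\boxtimes n})\asymp\Theta(G)^n/n^{d/2}$ for $d\ge5$ also lie outside $\Opt(\mathsf{CFL})$. For $W_2$, however, the sizes of block codes are no obstruction. Matching up-steps with down-steps gives $\alpha(\sigma)=\wt(\sigma)$ whenever $S(\sigma)=0$, so $\alpha(W_2^{\boxtimes n})/T^n$ is at least of order $1/n$ for even $n$. The optimal context-free code for $W_1$ manages with a fraction of order $n^{-3/2}$. We have to use the geometry of the walk.

\subsection{Winding}
Let $B\ge1$, and let $S_0=0,S_1,\dots,S_n$ be a walk in $\mathbb Z^2$ with steps in $\{0,\pm e_1,\pm e_2\}$ and with $\|S_n\|\le B$. Join consecutive positions by segments, and close the curve with the segment from $S_n$ to $S_0$. A point of $\mathbb R^2$ is \emph{far} from the walk if its distance from every $S_i$ exceeds $B$. A far point is not on the curve, so the curve has a winding number about it.

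\begin{definition}[Thin walks]
A walk is \emph{$B$-thin} if $\|S_n\|\le B$ and its winding number about every far point is zero.
\end{definition}

We bound the probability of thinness by inserting loops, in the spirit of Kesten's pattern theorem \cite{Kesten}. Since a thin walk has no winding of its own, the inserted loops can be found again.

\begin{lemma}\label{lem:thin}
Consider the random walk on $\mathbb Z^2$ that takes the steps $\pm e_1$ with probability $p_1>0$ each, takes $\pm e_2$ with probability $p_2>0$ each, and otherwise stays put. Let $B=b^2$, where $b=b(n)$ is an integer with $b\to\infty$ and $B=O(\log n)$. Then the walk of length $n$ is $B$-thin with probability $O(n^{-3})$.
\end{lemma}
\begin{proof}
\emph{Loops.} Let $Q_+=[0,6B]\times[0,6B]$ and $Q_-=[-6B,0]\times[0,6B]$. A \emph{$\pm$-loop} is a closed walk of length $\ell=24b^3$ from the origin whose positions at times $0,b^2,2b^2,\dots,\ell$ go once counterclockwise around the boundary of $Q_\pm$, in $24b$ strides of length $b$.

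By the local central limit theorem \cite[Chapter 2]{LL}, each of the displacements $\pm be_1,\pm be_2$ occurs in $b^2$ steps with probability at least $c/b^2$, for a constant $c>0$ and all large $b$. There is no parity obstruction, as $b^2\equiv b\pmod2$. So the loops of either sign have total probability at least
\[
\eta=(c/b^2)^{24b}=n^{-o(1)} .
\]
During a stride, the loop stays within distance $B$ of the point where the stride began. Hence it stays at distance at least $2B$ from the center of its square, it winds once about that center, and its first coordinate stays in $[-7B,7B]$.

\emph{Strips.} For $r\in\mathbb Z$, let \emph{strip} $r$ be the set of points with first coordinate in $[24Br,\,24Br+8B)$. Its \emph{zone} is the set of points with first coordinate in $[24Br-8B,\,24Br+16B)$. The zones are disjoint and convex.

Put $M=\lceil n^{1/4}\rceil$. A walk that visits fewer than $M$ strips keeps its first coordinate in $(-24BM,24BM)$. Apply $(*)$ with $R=48BM$ to consecutive stretches of the walk. This shows that the probability of visiting fewer than $M$ strips is at most $2^{-\lfloor n/\lceil CR^2\rceil\rfloor}=\exp(-n^{1/2-o(1)})$. It remains to bound the probability $P$ that the walk is thin and visits at least $M$ strips.

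\emph{Insertion.} Take such a walk, and choose 16 of the strips it visits. In each chosen strip, find the first time at which the walk attains its greatest height within that strip, and let $z$ be its position then. At that time insert a loop, translated to start at $z$. Use a $+$-loop if $z$ is in the left half of the strip, and a $-$-loop otherwise. The result is a walk of length $n+16\ell$ with the same endpoints. Its probability is the probability of the old walk times those of the 16 loops.

Each inserted loop stays in its own zone. The ball of radius $B$ about its center $z+(\pm3B,3B)$ lies inside the strip and strictly above $z$. So this ball contains no position of the old walk, of the loop itself, or of any other loop. The center is therefore far from the new walk.

\emph{Recovery.} A point that is far from the new walk is far from the old one, which is thin. So the winding number of the new walk about it is the sum of the winding numbers of the inserted loops. A loop has winding number zero about every point outside its zone. It follows that the chosen strips are exactly those whose zones contain a far point with nonzero winding number. In particular, the new walk determines them.

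In a chosen strip the loop visits $z+(0,6B)$. So the greatest height of the new walk within that strip is attained only during that loop. This leaves at most $\ell$ possibilities for the time at which the loop starts. The 16 starting times determine the loops and the old walk. Hence each new walk arises at most $\ell^{16}$ times.

The walks of length $n+16\ell$ have total probability $1$, so
\[
P\binom M{16}\eta^{16}\le\ell^{16}.
\]
Since $\ell$ and $1/\eta$ are $n^{o(1)}$, we get $P\le n^{-4+o(1)}$.
\end{proof}

\subsection{Parse Trees}
The last step reads a parse tree as a triangulation of a closed path, as in the work of Muller and Schupp on groups \cite{MS}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take a grammar in Chomsky normal form, with $K$ nonterminals, for the nonempty words of $L$. Let $n$ be large, and let $B$ be the least perfect square with $\rho^B\le n^{-5}$. For each $w\in L(n)$, fix a parse tree, and let $S_0,\dots,S_n$ be the walk of its pattern projected to the first two coordinates. Call a node \emph{wide} if it spans positions $i+1,\dots,j$ with $\|S_j-S_i\|>B$.

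First we count the words that have a wide node. Fix the label of the node and the positions $i,j$. Split each such word into its inner part, in positions $i+1,\dots,j$, and its outer part. The inner parts all derive from the same nonterminal, so any of them can be combined with any of the outer parts to give a word of $L(n)$. Hence the inner parts form an independent set in $W^{\boxtimes(j-i)}$, and the outer parts form one in $W^{\boxtimes(n-j+i)}$. Summing \eqref{eq:penalty} over patterns, there are at most $\rho^BT^{j-i}$ inner parts and at most $T^{n-j+i}$ outer parts. In total, at most $Kn^2\rho^BT^n\le KT^n/n^3$ words have a wide node.

Now suppose that $w$ has no wide node. The root gives $\|S_n\|\le B$. To a node that spans $i+1,\dots,j$ and splits after position $i'$, associate the oriented triangle $S_iS_{i'}S_j$, which may be degenerate. When we add the boundaries of these triangles, the internal chords cancel in pairs, and the closed curve of the walk remains. Each triangle lies within distance $B$ of its vertex $S_i$, so it contains no far point. The winding number about every far point is therefore zero, and the walk is $B$-thin.

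A pattern $\sigma$ carries at most $\wt(\sigma)=T^n\Pr[\Pi_n=\sigma]$ words of $L$. By Lemma~\ref{lem:thin}, the number of words with no wide node is thus $O(T^n/n^3)$. Altogether $|L(n)|=O(T^n/n^3)$, and Lemma~\ref{lem:amplify} gives $\lambda(L)<T=\Theta(W)$.
\end{proof}

\subsection{The Hierarchy}
\begin{theorem}
The relations \eqref{eq:chain} hold. Moreover, no optimal code for $W_1$ is recognized in space $o(\log\log n)$, so the bound of Theorem~\ref{thm:space} is sharp.
\end{theorem}
\begin{proof}
The equalities are Lemma~\ref{lem:dequant} and Theorem~\ref{thm:space}. The three separations are witnessed by $C_5\sqcup K_1$ \cite{CLT}, by $W_1$ (Theorems~\ref{thm:stackcode} and~\ref{thm:states}), and by $W_2$ (Theorem~\ref{thm:main}). Finally, a machine that uses $o(\log\log n)$ space on all inputs recognizes a regular language \cite{SHL,HU}.
\end{proof}

The examples can be made connected by adding a vertex adjacent to all the others, as in \cite{Chen}. Replacing the new letter by a fixed old one maps any code injectively to a code for the old graph, and preserves regularity and context-freeness.

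Theorem~\ref{thm:union} fails for grammars in both directions. The union $W_1$ has an optimal context-free code, although its capacity $6\sqrt7$ exceeds $\Theta(G_2)+\Theta(\overline{G_2})=14$. The union $W_2=W_1\sqcup W_1'$ has none, although both parts have one and their capacities add.

We have not determined whether the reversible automata of \cite{Meiburg} attain the capacity on all of $\Opt(\mathsf{REG})$. There is also room between \textsf{CFL} and \textsf{CSL}. In a multiple context-free grammar a nonterminal generates several intervals of a word at once, so our triangulation is lost. We still expect such grammars to fall short.

\begin{conjecture}
Some graph has no optimal multiple context-free code.
\end{conjecture}

\begin{thebibliography}{99}
\bibitem{Alon} N. Alon. The Shannon capacity of a union. \emph{Combinatorica} 18 (1998), 301--310.
\bibitem{AL} N. Alon and E. Lubetzky. Privileged users in zero-error transmission over a noisy channel. \emph{Combinatorica} 27 (2007), 737--743.
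\bibitem{BS} J. P. Bell and D. Smertnig. Noncommutative rational P\'olya series. \emph{Selecta Math.} 27 (2021). See also arXiv:2209.02260.
\bibitem{CLT} N. Charpenay and M. Le Treust. Variable-length coding for zero-error channel capacity. arXiv:2001.03523 (2020).
\bibitem{Chen} S. Chen, S. Chen, Z. Liang, S. Mao and J. Zuoning. Shannon capacity of finite graphs: from finite codes to product laws. arXiv:2612.24294 (2026).
\bibitem{Frankl} P. Frankl. Orthogonal vectors in the $n$-dimensional cube and codes with missing distances. \emph{Combinatorica} 6 (1986), 279--285.
\bibitem{GW} F. Guo and Y. Watanabe. On graphs in which the Shannon capacity is unachievable by finite product. \emph{IEEE Trans. Inf. Theory} 36 (1990), 622--623.
\bibitem{Haemers} W. Haemers. An upper bound for the Shannon capacity of a graph. In \emph{Algebraic Methods in Graph Theory (Szeged, 1978)}, North-Holland, 1981, 267--272.
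\bibitem{HU} J. E. Hopcroft and J. D. Ullman. Some results on tape-bounded Turing machines. \emph{J. ACM} 16 (1969), 168--177.
\bibitem{Kesten} H. Kesten. On the number of self-avoiding walks. \emph{J. Math. Phys.} 4 (1963), 960--969.
\bibitem{KW} A. Kondacs and J. Watrous. On the power of quantum finite state automata. \emph{Proc. FOCS} (1997), 66--75.
\bibitem{Kuich} W. Kuich. On the entropy of context-free languages. \emph{Information and Control} 16 (1970), 173--200.
\bibitem{LS} N. Lavi and I. Sason. Advances in the Shannon capacity of graphs. arXiv:2509.24600 (2025).
\bibitem{LL} G. F. Lawler and V. Limic. \emph{Random Walk: A Modern Introduction}. Cambridge University Press, 2010.
\bibitem{LMMOR} D. Leung, L. Man\v{c}inska, W. Matthews, M. Ozols and A. Roy. Entanglement can increase asymptotic rates of zero-error classical communication over classical channels. \emph{Commun. Math. Phys.} 311 (2012), 97--111.
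\bibitem{Lovasz} L. Lov\'asz. On the Shannon capacity of a graph. \emph{IEEE Trans. Inf. Theory} 25 (1979), 1--7.
\bibitem{Meiburg} A. Meiburg. Bounding the graph capacity with quantum mechanics and finite automata. arXiv:2403.10985 (2024).
\bibitem{MS} D. E. Muller and P. E. Schupp. Groups, the theory of ends, and context-free languages. \emph{J. Comput. Syst. Sci.} 26 (1983), 295--310.
\bibitem{Peeters} R. Peeters. Orthogonal representations over finite fields and the chromatic number of graphs. \emph{Combinatorica} 16 (1996), 417--431.
\bibitem{Shannon} C. E. Shannon. The zero error capacity of a noisy channel. \emph{IRE Trans. Inf. Theory} 2 (1956), 8--19.
\bibitem{SHL} R. E. Stearns, J. Hartmanis and P. M. Lewis II. Hierarchies of memory limited computations. \emph{Proc. 6th Symp. Switching Circuit Theory and Logical Design} (1965), 179--190.
\bibitem{YS} A. Yakary{\i}lmaz and A. C. C. Say. Languages recognized by nondeterministic quantum finite automata. \emph{Quantum Inf. Comput.} 10 (2010), 747--770.
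\bibitem{Zuiddam} J. Zuiddam. The asymptotic spectrum of graphs and the Shannon capacity. \emph{Combinatorica} 39 (2019), 1173--1184.
\end{thebibliography}

\appendix
\section{The Two Small Graphs}\label{app}
Both graphs and their rank bounds are known: see \cite{Peeters,LMMOR} for $G_2$ and \cite{Frankl} for $G_3$. We verify the properties used in Theorem~\ref{thm:examples}. Recall that reducing an integer matrix modulo a prime cannot increase its rank.

\paragraph{The graph $G_2$.}
The root system $E_7$ consists of 126 vectors in $\mathbb R^8$: the vectors $e_i-e_j$ with $i\neq j$, and the vectors with four entries $\frac12$ and four entries $-\frac12$. The vertices of $G_2$ are the 63 pairs of opposite roots, and two pairs are adjacent when they are orthogonal. The Weyl group acts transitively on them. The roots $e_1-e_j$, for $2\le j\le8$, give an independent set of size 7. The seven nonconstant rows of a normalized Hadamard matrix of order 8, halved, give a clique of size 7.

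Choose one root from each pair, and let $\Gamma$ be their Gram matrix. It has rank 7, diagonal entries 2, and other entries in $\{0,\pm1\}$. So it fits $\overline{G_2}$ modulo every odd prime. Each root is an integer combination of the simple roots, whose $7\times7$ Gram matrix has determinant 2. Hence $\Gamma$ has rank at most 6 modulo 2. Adding the all-ones matrix gives a matrix over $\mathbb F_2$ that fits $G_2$ and has rank at most 7.

\paragraph{The graph $G_3$.}
The vertices are the 1024 vectors of even weight in $\{0,1\}^{11}$, and two are adjacent when their Hamming distance $\delta(u,v)$ is 6. Translations act transitively. The vectors of weight 0, 2 or 10 form an independent set of size $1+55+11=67$, since their distances are at most 4 or at least 8. Take a Hadamard matrix of order 12 whose first row and column are all ones, and delete the first column. Writing $0$ for $+1$ and $1$ for $-1$, its rows form a clique of size 12.

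Distinct nonadjacent vertices have distance 2, 4, 8 or 10. So the matrix $1-\delta(u,v)^2$ fits $G_3$ modulo 3. Each row is a multilinear polynomial of degree at most 2 in the 11 coordinates of $v$, so the rank is at most $1+11+55=67$. Finally, the integer matrix $3-\delta(u,v)/2$ has diagonal entries 3 and vanishes on the edges of $G_3$. So it fits $\overline{G_3}$ modulo every prime other than 3. Over $\mathbb Q$ each row is an affine function of $v$, so its rank is at most 12.

\end{document}
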